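\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dn}{\partial_{\mathbf{n}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}

\title[Tracking Dirichlet data among Lipschitz domains]{Well-posedness of tracking Dirichlet data for nondegenerate Bernoulli free boundaries among Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gong and Liu proposed a functional that tracks Dirichlet data in the exterior Bernoulli free boundary problem. Under a sign condition involving the curvature of the free boundary they proved that its shape Hessian is $H^1$-coercive, which gives quadratic growth for perturbations that are small in $C^{3,\alpha}$. For smooth data, a smooth fixed boundary and a smooth solution, we remove both restrictions. We show that the functional is comparable to a geometric version of the squared $H^1$ distance for all Lipschitz domains that are close to the solution in measure, if and only if the linearized problem has a trivial kernel. The constants depend neither on the Lipschitz character nor on the topology of the competing domain. For the Laplace equation with constant data and a star-shaped fixed boundary, the kernel is always trivial and the estimate is global: no closeness is needed. For star-shaped boundaries we deduce that, in either setting, minimizers over uniformly Lipschitz trial sets are quasi-optimal in $H^1$.
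\end{abstract}

\maketitle

\section{Introduction}

We consider the exterior Bernoulli free boundary problem. A compact set $K\subset\R^n$, $n\ge2$, with smooth boundary $\Sigma$ is given, together with smooth functions $f\ge0$, $g>0$ and $h>0$. The unknown is an open set $D\supset K$, with boundary $\Gamma$, such that the following problem is solvable in $\Omega=D\setminus K$:
\begin{equation*}
(\mathbf P)\quad
\begin{cases}
-\Delta u=f &\text{in }\Omega,\\
-\dn u=g,\ u=0 &\text{on }\Gamma,\\
u=h &\text{on }\Sigma.
\end{cases}
\end{equation*}
Throughout the paper we fix a smooth solution $\Omega^*=D^*\setminus K$, with free boundary $\Gamma^*$ and state $u^*$. For the existence theory see \cite{AC,FR}. The precise assumptions, including those on $f$ and $g$ at infinity, are listed in Section \ref{sec:setting}.

A common way to compute $\Omega^*$ is to impose one of the two conditions on $\Gamma$ and to minimize the defect in the other. The two possible states are
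\begin{equation}\label{states}
\begin{cases}
-\Delta v=f &\text{in }\Omega,\\
v=0 &\text{on }\Gamma,\\
v=h &\text{on }\Sigma
\end{cases}
\qquad\text{and}\qquad
\begin{cases}
-\Delta u=f &\text{in }\Omega,\\
-\dn u=g &\text{on }\Gamma,\\
u=h &\text{on }\Sigma.
\end{cases}
\end{equation}
Eppler and Harbrecht showed that the functional $J_1(\Omega)=\frac12\int_\Gamma(g+\dn v)^2d\sigma$ has an $H^1$-coercive shape Hessian under a sign condition \cite{EHN}, and that minimizing $J_2(\Omega)=\frac12\int_\Gamma u^2d\sigma$ is ill-posed \cite{EHD}. To track Dirichlet data in a stronger norm, Gong and Liu \cite{GL} introduced
\begin{equation}\label{J}
J(\Omega)=\frac12\int_\Gamma(\dn w)^2d\sigma,
\qquad\text{where}\quad
\begin{cases}
-\Delta w=0 &\text{in }\Omega,\\
w=u &\text{on }\Gamma,\\
w=0 &\text{on }\Sigma.
\end{cases}
\end{equation}
They work with star-shaped boundaries $\Gamma=\{r(\widehat x)\widehat x:\widehat x\in\Sp\}$, $r\in C^{3,\alpha}(\Sp)$. Let $\cH$ be the sum of the principal curvatures of $\Gamma^*$, positive for a sphere, and put
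\begin{equation}\label{A}
A=\cH+(\dn g-f)/g\quad\text{on }\Gamma^*.
\end{equation}
Their main result \cite[Theorem 3.19]{GL} states that if $A\ge0$, then
\begin{equation}\label{coercive}
d^2J(\Omega^*)[dr,dr]\ge c\|dr\|_{H^1}^2\qquad\forall\, dr\in C^{3,\alpha}(\Sp).
\end{equation}
Taylor's formula, in the form developed in \cite{EHS}, then leads to
\begin{equation}\label{oldgrowth}
J(r)\ge c\|r-r^*\|_{H^1}^2\qquad\text{if }\|r-r^*\|_{C^{3,\alpha}}\le\delta.
\end{equation}

The estimate \eqref{oldgrowth} applies only if $\Gamma$ is already known to be close to $\Gamma^*$ together with three derivatives. It does not cover polygons or general minimizing sequences. The sign condition is also restrictive: for the classical planar problem it means that $D^*$ is convex.

In this paper we estimate $J$ directly, without a Taylor expansion in the shape. Let $\varrho=\min\{\operatorname{dist}(\cdot,\Gamma^*),1\}$, let $\nu$ be a fixed extension of the normal of $\Gamma^*$, and define the \emph{excess}
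\begin{equation}\label{excess}
\cE(\Omega)=\int_\Gamma\big(1+|\dn v|^2\big)\big(\varrho^2+|\bn-\nu|^2\big)\,d\sigma .
\end{equation}
It measures the error in the position and in the normal of $\Gamma$, and it takes the place of $\|r-r^*\|_{H^1}^2$ when $\Gamma$ is not a graph. We call $\Omega^*$ \emph{nondegenerate} if the problem
\begin{equation}\label{jacobi}
\Delta\varphi=0\ \text{ in }\Omega^*,\qquad \dn\varphi+A\varphi=0\ \text{ on }\Gamma^*,\qquad\varphi=0\ \text{ on }\Sigma
\end{equation}
has only the zero solution. This holds in particular when $A\ge0$. Our results concern the two-sided estimate
\begin{equation}\label{main}
c\,\cE(\Omega)\le J(\Omega)\le C\,\cE(\Omega),
\end{equation}
with constants independent of the Lipschitz character, the diameter and the topology of $\Omega$, and of the distance from $\Gamma$ to $\Sigma$.
\begin{itemize}
\item The estimate \eqref{main} holds for all Lipschitz domains with $|\Omega\triangle\Omega^*|\le\delta$, for some $\delta>0$, if and only if $\Omega^*$ is nondegenerate (Theorem \ref{thm:local}). Here no boundary has to be star-shaped.
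\item Let $f\equiv0$, $h\equiv1$, let $\Sigma$ be a radial graph, and let $g+x\cdot\nabla g>0$, which includes constant $g$. Then $\Omega^*$ is nondegenerate and \eqref{main} holds for \emph{all} bounded Lipschitz domains $\Omega=D\setminus K$ (Theorem \ref{thm:global}).
\end{itemize}
For star-shaped boundaries, both results give a C\'ea-type estimate for the Ritz-Galerkin method with uniformly Lipschitz trial boundaries that stay away from $\Sigma$ (Corollary \ref{cor:cea}). We also observe that $J$ and $J_1$ are the same functional (Lemma \ref{lem:same}), so the results strengthen those of \cite{EHN} as well.

The closest earlier works are \cite{EHN,GL}. The general passage from a coercive shape Hessian to quadratic growth \cite{EHS,DL} takes place in neighborhoods defined by norms involving derivatives of the perturbation. Dambrine, Geiersbach and Harbrecht \cite{DGH} obtained a nonperturbative result for a different functional, the Bernoulli energy: it is strongly convex in $H^{1/2}$ on planar convex domains with uniformly smooth support functions. For Serrin's problem, Feldman \cite{Fe} bounded the distance to a ball linearly by an $L^2$ defect of the Neumann data, with a constant that depends on interior ball and John conditions; see also \cite{MP}. We know of no earlier estimate for $(\mathbf P)$ of the form \eqref{main} without uniform regularity of the competing domains.

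Several of our tools are borrowed. The excess is modeled on the tilt excess of geometric measure theory and on relative entropies for interfaces, as in \cite{FLS}. We relate it to $J$ by the Rellich identity, the basic tool of \cite{Ne,JK}. Parts of $\Gamma$ far from $\Gamma^*$ are controlled by a Bernstein-type subsolution, in the spirit of \cite{We}, which we integrate against a function of the state as is done for Serrin's problem in \cite{Fe,MP}. Limits of minimizing sequences are described by a function together with a set, as in \cite{KW}. The global result uses Lavrentiev's comparison with dilations (see \cite{FR,Te}), and the notion of nondegeneracy is the one used in \cite{HO}.

Section 2 fixes the setting and recalls what we need about Lipschitz domains and the shape Hessian. In Section 3 we prove a G\aa rding inequality for $J$ and then the two main theorems. Section 4 discusses the excess and the hypotheses. Section 5 treats the Ritz-Galerkin method.

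\section{Preliminaries}

We first introduce the assumptions and the notation. We then rewrite $J$, reduce its study to smooth domains, and relate nondegeneracy to the shape Hessian.

\subsection{Assumptions and notation}\label{sec:setting}
The set $K$ is the closure of a nonempty bounded open set with $C^{3,\alpha}$ boundary $\Sigma$, and $O=\R^n\setminus K$. The data belong to $C^\infty(\R^n)$. We assume that $h>0$ on $\Sigma$, that $f\ge0$ has compact support, that $\inf g>0$, and that $g$, $\nabla g$, $\nabla^2g$ are bounded. If only domains inside a fixed ball are of interest, the conditions at infinity can be arranged by changing $f$ and $g$ outside that ball.

\begin{Definition}
A connected set $\Omega=D\setminus K$ is admissible if $D\supset K$ is a bounded open set with Lipschitz boundary $\Gamma$. It is regular if, in addition, $\Gamma$ is of class $C^{3,\alpha}$.
\end{Definition}

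We assume that $\Omega^*$ is regular and that $\Gamma^*$ is its outer boundary, that is, $\R^n\setminus\overline{D^*}$ is connected. Since $\Omega^*$ is connected, so is $O$. The symbol $\bn$ denotes the outer unit normal of the domain under consideration. Constants, including those implicit in $\lesssim$ and in order symbols, may depend on $n,K,f,g,h,\Omega^*$ and on the auxiliary objects fixed below. They do not depend on $\Omega$ unless we say so.

Let $b$ be the signed distance to $\Gamma^*$, negative in $D^*$, so that $\varrho=\min\{|b|,1\}$. Fix $\tau_0\in(0,1/2)$ so small that $\{|b|\le2\tau_0\}$ is a tubular neighborhood of $\Gamma^*$ disjoint from $K$. Fix a $C^2$ vector field $\nu$ supported in $\{|b|<2\tau_0\}$, with $|\nu|\le1$ and $\nu=\nabla b$ on $\{|b|\le\tau_0\}$. This is the field in \eqref{excess}. Let $B_0=B_{R_0}(0)$ be a ball containing $\{b\le2\tau_0\}$ and the support of $f$.

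We extend $u^*$ to $U\in C^3(\overline O)$ so that $U<0$ outside $\overline{D^*}$ and $U=-1$ outside $B_0$. Since $u^*>0$ in $\Omega^*\cup\Sigma$ and $\nabla u^*=-g\bn$ on $\Gamma^*$,
\begin{equation}\label{U}
\varrho\lesssim|U|\lesssim\varrho,\qquad|\nabla U+g\nu|\lesssim\varrho\qquad\text{in }\overline O.
\end{equation}
On $\Gamma^*$ the equation gives $\nabla^2u^*\bn\cdot\bn=\cH g-f$. Together with the tangential derivatives of $\nabla u^*=-g\bn$, this yields
\begin{equation}\label{hess}
\nabla^2u^*\,\bn=gA\,\bn-\nabla g\quad\text{on }\Gamma^*.
\end{equation}
Let $|b(x)|\le\tau_0$ and let $x^*$ be the projection of $x$ onto $\Gamma^*$. Taylor's formula along the normal gives
\begin{equation}\label{taylor}
U(x)=-g(x^*)\,b+\mathcal O(b^2),\qquad(\partial_\nu U+g)(x)=(gA)(x^*)\,b+\mathcal O(b^2).
\end{equation}

For an admissible $\Omega$, with $v$ as in \eqref{states}, we write
\[
q=-\dn v\ge0\ \text{ on }\Gamma,\qquad\psi=v-U\ \text{ in }\Omega,\qquad\cD(\Omega)=\int_\Gamma(1+q^2)\varrho^2\,d\sigma\le\cE(\Omega).
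\]
Thus $\psi=0$ on $\Sigma$, and $|\psi|=|U|$ is comparable to $\varrho$ on $\Gamma$. If $\Omega$ is regular, then $v\in C^3(\overline\Omega)$. We often omit the argument $\Omega$ of $J$, $\cE$ and $\cD$, and $\|\cdot\|$ stands for the norm of $L^2(\Omega)$.

\subsection{The objective functional on Lipschitz domains}
We use the following known results.

\begin{Theorem}\label{thm:lip}
Let $\Omega=D\setminus K$ be admissible.
\begin{itemize}
\item[(1)] {\rm(\cite[Chapter 5]{Ne})} If $y\in H^1(\Omega)$, $\Delta y\in L^2(\Omega)$ and $y|_{\partial\Omega}\in H^1(\partial\Omega)$, then
\[
\|\dn y\|_{L^2(\partial\Omega)}\le C\big(\|y\|_{H^1(\partial\Omega)}+\|\Delta y\|\big),
\]
where $C$ depends only on the Lipschitz character and the diameter of $\Omega$.
\item[(2)] {\rm(\cite{JK,Ve})} The nontangential maximal function of $\nabla v$ belongs to $L^2(\Gamma)$, and $\nabla v$ has the nontangential limit $-q\bn$ almost everywhere on $\Gamma$.
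\item[(3)] {\rm(\cite[Theorem 1.12]{Ve})} There are $C^\infty$ domains $D_j\Subset D$ exhausting $D$, with uniformly bounded Lipschitz character, and homeomorphisms $T_j:\Gamma\to\partial D_j$ such that $T_j(x)\to x$ uniformly and nontangentially and $\bn_j\circ T_j\to\bn$ almost everywhere. The Jacobians of the $T_j$ are uniformly bounded above and below and tend to $1$ almost everywhere.
\end{itemize}
\end{Theorem}

\begin{Lemma}\label{lem:same}
For every admissible $\Omega$ we have $J(\Omega)=J_1(\Omega)=\frac12\int_\Gamma(q-g)^2d\sigma$.
\end{Lemma}
\begin{proof}
The function $u-v$ is harmonic, equals $u$ on $\Gamma$ and vanishes on $\Sigma$. Hence $w=u-v$ and $\dn w=q-g$ on $\Gamma$.
\end{proof}

\begin{Lemma}\label{lem:approx}
For every admissible $\Omega$ there are regular $\Omega_j$ such that $|\Omega_j\triangle\Omega|\to0$, $J(\Omega_j)\to J(\Omega)$ and $\cE(\Omega_j)\to\cE(\Omega)$.
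\end{Lemma}
\begin{proof}
Take $\Omega_j=D_j\setminus K$ for large $j$, with free boundary $\Gamma_j$ and state $v_j$. Parts (2) and (3) of Theorem \ref{thm:lip} and dominated convergence give $\|v\|_{H^1(\Gamma_j)}\to0$ and $(\nabla v\cdot\bn_j)\circ T_j\to-q$ in $L^2(\Gamma)$. The function $v-v_j$ is harmonic in $\Omega_j$, vanishes on $\Sigma$ and equals $v$ on $\Gamma_j$. By part (1), the $L^2(\Gamma_j)$ norm of its normal derivative tends to zero. Hence $q_j\circ T_j\to q$ in $L^2(\Gamma)$, and the claims follow by changing variables.
\end{proof}

\subsection{The shape Hessian}
Suppose in this subsection that $\Sigma$ and $\Gamma^*$ are radial graphs of $C^{3,\alpha}$ functions. Let $\Lambda$ be the Dirichlet-to-Neumann map on $\Gamma^*$ for harmonic functions in $\Omega^*$ that vanish on $\Sigma$. By \cite[Theorem 3.18]{GL} (see also \cite{EHN}),
\begin{equation}\label{hessian}
d^2J(\Omega^*)[dr,dr]=\big\|(\Lambda+A)\big(g\,(\widehat x\cdot\bn)\,dr\big)\big\|_{L^2(\Gamma^*)}^2 .
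\end{equation}
At this linear level the sign condition is removed by a standard argument.

\begin{Lemma}\label{lem:fredholm}
The estimate \eqref{coercive} holds if and only if $\Omega^*$ is nondegenerate.
\end{Lemma}
\begin{proof}
The map $\Lambda:H^1(\Gamma^*)\to L^2(\Gamma^*)$ is an isomorphism, and multiplication by $A$ is compact between these spaces. So $\Lambda+A$ is bounded below exactly when it is injective. Its kernel consists of the traces of the solutions of \eqref{jacobi}. It remains to use \eqref{hessian}, the positivity of $g\,\widehat x\cdot\bn$ and the density of $C^{3,\alpha}$ in $H^1$.
\end{proof}

\section{Well-posedness among Lipschitz domains}

In this section we prove the two main theorems. Nondegeneracy plays no role before Section \ref{sec:local}.

\subsection{Several lemmas}
In this subsection $\Omega$ is an arbitrary regular domain. We begin with two bounds for volume integrals.

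\begin{Lemma}\label{lem:volume}
We have
\begin{equation}\label{volume}
\|\Delta\psi\|^2\lesssim\int_\Gamma\varrho^2d\sigma,\qquad\int_{\Omega\cap B_0}\psi^2dx\lesssim\|\nabla\psi\|^2+\cD .
\end{equation}
The first inequality holds for every admissible $\Omega$.
\end{Lemma}
\begin{proof}
The function $\Delta\psi=-f-\Delta U$ is Lipschitz and vanishes in $\Omega^*$ and outside $B_0$. Hence $|\Delta\psi|\lesssim\min\{b_+,\tau_0\}\one_{B_0}$. For $0\le t\le\tau_0$ the sets $\{b>t\}$ are uniformly bi-Lipschitz images of one connected exterior domain. The Sobolev inequality for $BV$ functions of bounded support in that domain gives
\begin{equation}\label{isop}
|\Omega\cap\{b>t\}|^{\frac{n-1}{n}}\lesssim\sigma(\Gamma\cap\{b>t\}).
\end{equation}
In particular $|\Omega\cap B_0\cap\{b>t\}|\lesssim\sigma(\Gamma\cap\{b>t\})$. Multiplying by $2t$ and integrating over $(0,\tau_0)$ proves the first inequality.

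The $BV$ function $\psi^2\one_\Omega$ vanishes on $K$ and has no jump across $\Sigma$. The Poincar\'e inequality in $B_0$ therefore gives
\[
\int_{\Omega\cap B_0}\psi^2dx\lesssim\int_{\Omega\cap B_0}|\psi||\nabla\psi|\,dx+\int_\Gamma\psi^2d\sigma,
\]
and the second inequality follows from Young's inequality.
\end{proof}

The next lemma shows that $J$ and $\cE$ are comparable up to the term $\cD$, which does not involve the normal.

\begin{Lemma}\label{lem:rellich}
We have
\[
J\lesssim\cE,\qquad\|\nabla\psi\|^2\lesssim\cE,\qquad\cE\lesssim J+\cD .
\]
\end{Lemma}
\begin{proof}
On $\Gamma$ put $\xi=g\nu-q\bn$. By \eqref{U},
\begin{equation}\label{xi}
|\nabla\psi-\xi|\lesssim\varrho,\qquad|\xi|\lesssim|q-g|+|\bn-\nu|,
\end{equation}
so that $\int_\Gamma|\nabla\psi|^2d\sigma\lesssim J+\cE$. Green's formula and Lemma \ref{lem:volume} give
\[
\|\nabla\psi\|^2=\int_\Gamma\psi\,\dn\psi\,d\sigma-\int_{\Omega\cap B_0}\psi\Delta\psi\,dx\lesssim\cD^{1/2}(J+\cE)^{1/2}+\cD^{1/2}\big(\|\nabla\psi\|^2+\cD\big)^{1/2}.
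\]
Since $\cD\le\cE$, it follows that
\begin{equation}\label{energy}
\|\nabla\psi\|^2+\|\Delta\psi\|^2\lesssim\cD^{1/2}(J+\cE)^{1/2}.
\end{equation}

For $z\in\R^n$ let $Q(z)=|z|^2\,\nu\cdot\bn-2(z\cdot\nu)(z\cdot\bn)$. As $\nu$ vanishes near $\Sigma$, the Rellich identity reads
\begin{equation}\label{rellich}
\int_\Gamma Q(\nabla\psi)\,d\sigma=\int_\Omega\Big(|\nabla\psi|^2\dv\nu-2(\nabla\nu)\nabla\psi\cdot\nabla\psi-2(\nu\cdot\nabla\psi)\Delta\psi\Big)dx .
\end{equation}
Where $\varrho\le\tau_0$ we have $|\nu|=1$. With $a=\nu\cdot\bn=1-\frac12|\bn-\nu|^2$ we compute there
\begin{align*}
Q(\xi)&=(g^2+q^2-2gqa)a-2(g-qa)(ga-q)\\
&=2gq-(g^2+q^2)a=\tfrac12(g^2+q^2)|\bn-\nu|^2-(q-g)^2 .
\end{align*}
By \eqref{xi}, at these points
\[
\Big|Q(\nabla\psi)-\tfrac12(g^2+q^2)|\bn-\nu|^2+(q-g)^2\Big|\lesssim\varrho\big(|q-g|+|\bn-\nu|\big)+(1+q^2)\varrho^2 .
\]
The same bound holds where $\varrho>\tau_0$, because the left side is always $\lesssim1+q^2$. We integrate over $\Gamma$ and use \eqref{energy} and \eqref{rellich} to obtain
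\begin{equation}\label{key}
\Big|\frac12\int_\Gamma(g^2+q^2)|\bn-\nu|^2d\sigma-2J\Big|\lesssim\cD^{1/2}(J+\cE)^{1/2}.
\end{equation}
The integral in \eqref{key} is comparable to $\cE-\cD$. Hence $J\lesssim\cE+\cE^{1/2}J^{1/2}$, that is, $J\lesssim\cE$. Now \eqref{energy} gives the second claim. Finally \eqref{key} gives $\cE\lesssim J+\cD^{1/2}\cE^{1/2}$, which implies the third.
\end{proof}

We next show that $v$ satisfies a gradient bound up to an error controlled by $J$. This replaces all a priori information on the geometry of $\Gamma$.

Fix a solution $W$ of $-\Delta W=f$ in $O$, $W=h$ on $\Sigma$, with $\min_\Sigma h\le W\lesssim1$. It is obtained as a limit of the solutions in $B_R\setminus K$ that equal $\min_\Sigma h$ on $\partial B_R$. Indeed, if $B_\ell(x_0)\subset K$, these solutions lie below $\max_\Sigma h+C(\ell^{-n}-|x-x_0|^{-n})$ for a large $C$. By elliptic estimates, the derivatives of $W$ up to order three are bounded. The maximum principle gives $0\le v\le W$ in $\Omega$.

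\begin{Lemma}\label{lem:gradient}
There is a constant $N$, independent of $\Omega$, such that
\begin{equation}\label{gradient}
\int_\Omega\big(|\nabla v|-g-s-Nv\big)_+^3\,dx\lesssim J/s\qquad\forall\, s\in(0,1].
\end{equation}
In particular, for every measurable $S\subset\Omega$,
\begin{equation}\label{equi}
\int_S|\nabla v|^2dx\lesssim|S|+J .
\end{equation}
\end{Lemma}
\begin{proof}
Let $y=v/W\in[0,1]$, $p=|\nabla y|$ and
\[
\cL=W^{-2}\dv(W^2\nabla\,\cdot\,)=\Delta+2\nabla\log W\cdot\nabla .
\]
Then $\cL y=-(1-y)f/W\le0$. Differentiating this equation gives $|\cL\nabla y|\lesssim1+p$. Hence, where $p>0$,
\[
\cL p=\frac{\nabla y\cdot\cL\nabla y+|\nabla^2y|^2-|\nabla p|^2}{p}\ge-C(1+p).
\]
On $\Sigma$ we have $y=1$, $\nabla y=p\bn$ and $\cL y=0$. Writing the Laplacian in normal coordinates, we get $|\dn p|=|\nabla^2y\,\bn\cdot\bn|\le Cp$ at the points of $\Sigma$ where $p>0$. The function $\omega=y-y^2/4\ge0$ satisfies
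\[
-\cL\omega\ge p^2/2\ \text{ in }\Omega,\qquad\dn\omega=p/2\ \text{ on }\Sigma,\qquad\omega=0,\ \ \dn\omega=-q/W\ \text{ on }\Gamma .
\]

Put $\Phi=p-(g+s)/W-N_0\omega$. Where $\Phi\ge0$ we have $p\ge\inf(g/W)>0$. We can therefore fix $N_0$, independently of $\Omega$ and $s$, so that at these points
\[
\cL\Phi\ge-C(1+p)+N_0p^2/2\ge0\ \text{ in }\Omega,\qquad\dn\Phi\le C(1+p)-N_0p/2\le0\ \text{ on }\Sigma .
\]
Let $\chi$ be a smooth convex function with $0\le\chi(t)\le t_+$, and let $\Psi=\chi(\Phi)$. Since $\Psi$ vanishes near the zeros of $p$, it belongs to $C^2(\overline\Omega)$. Moreover $\cL\Psi\ge0$ in $\Omega$ and $\dn\Psi\le0$ on $\Sigma$. Green's formula gives
\begin{align*}
\frac12\int_\Omega W^2\Psi p^2dx&\le\int_\Omega W^2(\omega\cL\Psi-\Psi\cL\omega)\,dx\\
&=\int_{\Sigma\cup\Gamma}W^2(\omega\,\dn\Psi-\Psi\,\dn\omega)\,d\sigma\le\int_\Gamma(q-g-s)_+\,q\,d\sigma .
\end{align*}
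In the last step we used that the integrand is nonpositive on $\Sigma$ and that $W\Phi=q-g-s$ on $\Gamma$. If $q>g+s$, then $q\le(1+s^{-1}\sup g)(q-g)$. So the last integral is $\lesssim J/s$. Letting $\chi(t)\to t_+$ and using $p\ge\Phi_+$, we find $\int_\Omega\Phi_+^3dx\lesssim J/s$. Since $W\omega\le v$,
\[
|\nabla v|\le Wp+y|\nabla W|\le W\Phi+g+s+\big(N_0+\sup|\nabla\log W|\big)v,
\]
which proves \eqref{gradient}. For \eqref{equi}, take $s=1$ and note that $|\nabla v|^2\lesssim1+(|\nabla v|-g-1-Nv)_+^3$, because $v$ and $g$ are bounded.
\end{proof}

\begin{Lemma}\label{lem:flux}
We have
\begin{equation}\label{apriori}
\cE\le5\int_\Gamma(1+q^2)\,d\sigma\lesssim1+J .
\end{equation}
Moreover, let $Y$ be a Lipschitz function on $\overline O$ with $Y=h$ on $\Sigma$, and let $t>0$. Then, with a constant $C_{Y,t}$ independent of $\Omega$,
\begin{equation}\label{far}
\int_{\Gamma\cap\{|Y|\ge2t\}}(1+q^2)\,d\sigma\le C_{Y,t}\Big(J+\big|\{x\in\Omega:|v-Y|>t\}\big|\Big).
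\end{equation}
\end{Lemma}
\begin{proof}
Considering the cases $q<g/2$, $g/2\le q\le2g$ and $q>2g$, we see that $1+q^2\lesssim q+(q-g)^2$. So it suffices to bound the corresponding integrals of $q$. For Lipschitz functions $\eta$ that vanish on $\Sigma$,
\begin{equation}\label{weak}
\int_\Gamma q\eta\,d\sigma=\int_\Omega(f\eta-\nabla v\cdot\nabla\eta)\,dx .
\end{equation}
For \eqref{apriori} take $\eta=1-\zeta v/W$, where $\zeta\in C_c^\infty(B_0)$ is fixed and equals $1$ on $K$, and put $S=\Omega\cap B_0$. For \eqref{far} take $\eta=\min\{1,(|v-Y|/t-1)_+\}$ and put $S=\Omega\cap\{|v-Y|>t\}$. In both cases $\eta\ge0$ on $\Gamma$, and $\eta=1$ on the relevant part of $\Gamma$. The right side of \eqref{weak} is at most a constant times $\int_S(1+|\nabla v|^2)dx$, and \eqref{equi} completes the proof.
\end{proof}

\subsection{A G\aa rding inequality}
We can now replace $\cD$ in Lemma \ref{lem:rellich} by a weaker quantity.

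\begin{Theorem}\label{thm:garding}
Every regular $\Omega$ satisfies $\cE\lesssim J+\|\psi\|^2$.
\end{Theorem}
\begin{proof}
Let $0<\tau\le\tau_0$. We apply \eqref{far} with $Y=U$ and $t$ a small multiple of $\tau$. By \eqref{U} and Chebyshev's inequality,
\[
\int_{\Gamma\cap\{\varrho\ge\tau\}}(1+q^2)\,d\sigma\le C_\tau\big(J+\|\psi\|^2\big).
\]
On $\Gamma\cap\{\varrho<\tau\}$ we have $(1+q^2)\varrho^2\lesssim\psi^2+(q-g)^2$ and
\[
\psi^2=\psi^2\,\nu\cdot\bn+\tfrac12\psi^2|\bn-\nu|^2\le\psi^2\,\nu\cdot\bn+C\tau^2|\bn-\nu|^2 .
\]
The divergence theorem and Lemma \ref{lem:rellich} give
\[
\int_{\Gamma\cap\{\varrho<\tau\}}\psi^2\,\nu\cdot\bn\,d\sigma\le\int_\Omega\dv(\psi^2\nu)\,dx+C\sigma(\Gamma\cap\{\varrho\ge\tau\})\le C\|\psi\|\cE^{1/2}+C_\tau\big(J+\|\psi\|^2\big).
\]
These estimates bound $\cD$. Inserting them in $\cE\lesssim J+\cD$, we obtain
\[
\cE\le C\tau^2\cE+C\|\psi\|\cE^{1/2}+C_\tau\big(J+\|\psi\|^2\big),
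\]
where $C$ is independent of $\tau$. We fix $\tau$ with $C\tau^2\le1/2$ and apply Young's inequality.
\end{proof}

\subsection{Minimizing sequences}
From now on the states $v$ and $u^*$ are extended by zero to $O$. Objects attached to a domain $\Omega_k$ carry the index $k$. For a set $E$ of finite perimeter, $|\nabla\one_E|$ denotes its perimeter measure.

\begin{Lemma}\label{lem:compact}
Let $\Omega_k$ be regular domains with $J(\Omega_k)\to0$. There are a bounded set $E\subset O$ of finite perimeter and a Lipschitz function $\bar v$ on $\overline O$ such that, along a subsequence, $|\Omega_k\triangle E|\to0$ and $v_k\to\bar v$ in $L^2(O)$. Moreover:
\begin{itemize}
\item[(1)] $\bar v\ge0$, $\bar v=h$ on $\Sigma$, and $\bar v=0$ almost everywhere in $O\setminus E$;
\item[(2)] $|\nabla\bar v|\le g+N\bar v$ almost everywhere;
\item[(3)] $\mu=\Delta\bar v+f\one_E$ is a measure in $O$ with $\mu\ge g|\nabla\one_E|$ and $\mu(\{\bar v>0\})=0$.
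\end{itemize}
\end{Lemma}
\begin{proof}
By \eqref{apriori} the areas $\sigma(\Gamma_k)$ are bounded, and by the isoperimetric inequality so are the volumes $|\Omega_k|$. In particular
\begin{equation}\label{L1}
\int_{\Gamma_k}|q_k-g|\,d\sigma\to0 .
\end{equation}
By \eqref{equi} and $0\le v_k\le W$, the sequence $v_k$ is bounded in $H^1(O)$. Along a subsequence, $\one_{\Omega_k}\to\one_E$ in $L^1_{\rm loc}(\R^n)$, where $E$ has finite measure and perimeter, and $v_k\to\bar v$ weakly in $H^1(O)$ and strongly in $L^2$ on bounded sets. Property (1) follows. The functional in \eqref{gradient} is convex in $v$, hence weakly lower semicontinuous. Letting $k\to\infty$ and then $s\to0$ gives (2). Since $\bar v$ is bounded, it is Lipschitz.

We show next that no volume escapes to infinity. Let $m(R)=|E\setminus B_R|$. For $R\ge R_0$ and $s>0$ put $\eta=\min\{1,(|x|-R)_+/s\}$. By \eqref{weak} and \eqref{L1},
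\[
\lim_k\int_{\Gamma_k}g\eta\,d\sigma=-\int_E\nabla\bar v\cdot\nabla\eta\,dx\lesssim\frac{m(R)-m(R+s)}{s}.
\]
The Sobolev inequality for $\eta\one_{\Omega_k}$ then gives
\begin{equation}\label{tight}
m(R+s)^{\frac{n-1}n}\le\limsup_k|\Omega_k\setminus B_{R+s}|^{\frac{n-1}n}\lesssim\frac{m(R)-m(R+s)}{s}.
\end{equation}
Letting $s\to0$, we find $(m^{1/n})'\le-c<0$ almost everywhere on $\{R>R_0:m(R)>0\}$. Hence $m(R_1)=0$ for some $R_1\ge R_0$, and \eqref{tight} gives $|\Omega_k\setminus B_{R_1+1}|\to0$. So $E$ is bounded, and both convergences hold globally.

In $O$ we have $\Delta v_k+f\one_{\Omega_k}=q_k\,\sigma|_{\Gamma_k}$. These measures are bounded, so they converge weakly to $\mu$. By \eqref{L1} the measures $g|\nabla\one_{\Omega_k}|$ have the same limit in $O$, and lower semicontinuity gives $\mu\ge g|\nabla\one_E|$. Finally, \eqref{far} with $Y=\bar v$ shows that for every $t>0$
\[
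\mu(\{\bar v>2t\})\le\liminf_k\int_{\Gamma_k\cap\{\bar v>2t\}}q_k\,d\sigma=0.\qedhere
\]
\end{proof}

\subsection{Well-posedness in a neighborhood in measure}\label{sec:local}
Nondegeneracy enters through a duality argument.

\begin{Lemma}\label{lem:dual}
Let $\Omega^*$ be nondegenerate and $F\in C_c^\infty(\Omega^*)$. There is a constant $C_F$ such that every regular $\Omega$ satisfies
\[
\Big|\int_\Omega\psi F\,dx\Big|\le C_F\Big(\sigma(\Gamma)^{1/2}J^{1/2}+\cE+|\Omega\setminus\Omega^*|^{1/2}\cE^{1/2}\Big).
\]
\end{Lemma}
\begin{proof}
Constants in this proof may depend on $F$. Since $A\in C^{1,\alpha}(\Gamma^*)$, the Fredholm alternative and Schauder theory give $\varphi\in C^{2,\alpha}(\overline{\Omega^*})$ with
\[
-\Delta\varphi=F\ \text{ in }\Omega^*,\qquad\dn\varphi+A\varphi=0\ \text{ on }\Gamma^*,\qquad\varphi=0\ \text{ on }\Sigma .
\]
Extend $\varphi$ to a function in $C^2(\overline O)$ supported in $B_0$, and put $Z=U\nabla\varphi-\varphi\nabla U$. On $\Gamma$ we have $\psi=-U$ and $\dn\psi=-q-\dn U$. Green's formula in $\Omega$ therefore gives
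\[
\int_\Omega\psi F\,dx=\int_\Gamma\varphi(g-q)\,d\sigma+\int_\Gamma(Z\cdot\bn-g\varphi)\,d\sigma+\int_{\Omega\setminus\Omega^*}(\psi\Delta\varphi-\varphi\Delta\psi)\,dx .
\]
The first term is bounded by $C\sigma(\Gamma)^{1/2}J^{1/2}$. The third is bounded by $C|\Omega\setminus\Omega^*|^{1/2}\cE^{1/2}$, by Lemmas \ref{lem:volume} and \ref{lem:rellich}. It remains to prove that
\begin{equation}\label{Z}
|Z\cdot\bn-g\varphi|\lesssim\varrho^2+|\bn-\nu|^2\quad\text{on }\Gamma .
\end{equation}
This is clear where $\varrho>\tau_0$. Where $\varrho\le\tau_0$, the expansions \eqref{taylor} and the Robin condition give
\[
Z\cdot\nu-g\varphi=U\partial_\nu\varphi-\varphi(\partial_\nu U+g)=-b\,\big[g(\dn\varphi+A\varphi)\big](x^*)+\mathcal O(b^2)=\mathcal O(\varrho^2).
\]
Also $Z=g\varphi\nu+\mathcal O(\varrho)$ by \eqref{U}, and $\nu\cdot(\bn-\nu)=-\frac12|\bn-\nu|^2$. Thus $|Z\cdot(\bn-\nu)|\lesssim|\bn-\nu|^2+\varrho|\bn-\nu|$, and \eqref{Z} follows.
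\end{proof}

We come to the first main result.

\begin{Theorem}\label{thm:local}
Under the assumptions of Section \ref{sec:setting} there is a constant $C$ such that $J(\Omega)\le C\cE(\Omega)$ for every admissible $\Omega$. Moreover, the following are equivalent:
\begin{itemize}
\item[(1)] $\Omega^*$ is nondegenerate;
\item[(2)] there are $c,\delta>0$ such that $J(\Omega)\ge c\,\cE(\Omega)$ for every admissible $\Omega$ with $|\Omega\triangle\Omega^*|\le\delta$.
\end{itemize}
Both hold if $A\ge0$. If $\Sigma$ and $\Gamma^*$ are radial graphs of $C^{3,\alpha}$ functions, both are equivalent to \eqref{coercive}.
\end{Theorem}
\begin{proof}
The upper bound follows from Lemmas \ref{lem:rellich} and \ref{lem:approx}. A solution of \eqref{jacobi} satisfies $\int_{\Omega^*}|\nabla\varphi|^2dx+\int_{\Gamma^*}A\varphi^2d\sigma=0$, so $A\ge0$ implies (1). The equivalence of (1) and \eqref{coercive} is Lemma \ref{lem:fredholm}.

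Suppose that (1) holds and (2) fails. By Lemma \ref{lem:approx} there are regular $\Omega_k$ with
\[
|\Omega_k\triangle\Omega^*|\to0,\qquad J_k<\cE_k/k .
\]
By \eqref{apriori}, the sequences $\cE_k$ and $\sigma(\Gamma_k)$ are bounded and $J_k\to0$.

We first show that $\cE_k\to0$ along a subsequence. Lemma \ref{lem:compact} applies with $E=\Omega^*$. Since $\Delta u^*+f\one_{\Omega^*}=g|\nabla\one_{\Omega^*}|$ in $O$, property (3) shows that $u^*-\bar v$ is superharmonic in $O$. It is continuous and vanishes on $\Sigma$ and outside $D^*$, so it is nonnegative. As $O$ is connected, the strong minimum principle gives $\bar v=u^*$. The $\psi_k$ are uniformly bounded and $|\Omega_k\setminus\Omega^*|\to0$, hence $\|\psi_k\|_{L^2(\Omega_k)}\to0$. Theorem \ref{thm:garding} now gives $\cE_k\to0$.

Next put $\phi_k=\cE_k^{-1/2}\psi_k\one_{\Omega_k}$. By Lemma \ref{lem:rellich}, the total variation of $\phi_k|\phi_k|$ in $\R^n$ is at most
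\[
\frac1{\cE_k}\Big(2\int_{\Omega_k}|\psi_k||\nabla\psi_k|\,dx+\int_{\Gamma_k}\psi_k^2\,d\sigma\Big)\lesssim\|\phi_k\|_{L^2}+1 .
\]
Since $|\Omega_k|$ is bounded, the H\"older and Sobolev inequalities give
\[
\|\phi_k\|_{L^2}^2\lesssim\|\phi_k^2\|_{L^{n/(n-1)}}\lesssim\|\phi_k\|_{L^2}+1 .
\]
So $\phi_k|\phi_k|$ is bounded in $BV(\R^n)$ and in $L^{n/(n-1)}(\R^n)$. A subsequence of $\phi_k$ therefore converges almost everywhere, and by Vitali's theorem in $L^2(\Omega^*)$, to some $\phi$. In addition
\[
\int_{\R^n\setminus\Omega^*}\phi_k^2\,dx\lesssim|\Omega_k\setminus\Omega^*|^{1/n}\to0 .
\]
Dividing the inequality of Lemma \ref{lem:dual} by $\cE_k^{1/2}$, we find $\int\phi F\,dx=0$ for all $F\in C_c^\infty(\Omega^*)$. Hence $\phi_k\to0$ in $L^2(\R^n)$. But Theorem \ref{thm:garding} gives $1\lesssim J_k/\cE_k+\|\phi_k\|_{L^2}^2$, a contradiction. Thus (1) implies (2).

Conversely, let $\varphi\not\equiv0$ solve \eqref{jacobi}. Then $\varphi\in C^{2,\alpha}(\overline{\Omega^*})$, and $\varphi\not\equiv0$ on $\Gamma^*$. Extend it to a function in $C^2(\overline O)$ supported in $B_0$. For small $t>0$ let $U_t=U+t\varphi$ and $\Omega_t=\{x\in O:U_t>0\}$. These domains are admissible and uniformly Lipschitz. By \eqref{taylor}, their free boundaries $\Gamma_t$ are normal graphs
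\[
b=t\,(\varphi/g)(x^*)+\mathcal O(t^2)
\]
over $\Gamma^*$. Hence $|\Omega_t\triangle\Omega^*|\lesssim t$ and $\cE(\Omega_t)\gtrsim t^2$. On $\Gamma_t$ the component of $\nabla U_t$ orthogonal to $\nu$ is $\mathcal O(t)$, and \eqref{taylor} gives
\[
\partial_\nu U_t+g=t\,(A\varphi+\dn\varphi)(x^*)+\mathcal O(t^2)=\mathcal O(t^2).
\]
So $-\dn U_t=|\nabla U_t|=g+\mathcal O(t^2)$ on $\Gamma_t$. Let $v_t$ be the state of $\Omega_t$. The function $v_t-U_t$ vanishes on $\partial\Omega_t$. Its Laplacian vanishes in $\Omega_t\cap\Omega^*$ and is $\mathcal O(t)$ in $\Omega_t\setminus\Omega^*$, a set of measure $\mathcal O(t)$. Theorem \ref{thm:lip}(1) gives $J(\Omega_t)\lesssim t^3$, and so (2) fails.
\end{proof}

\subsection{Global well-posedness}
For the classical problem with a star-shaped fixed boundary, the restriction to a neighborhood can be dropped. This is the second main result.

\begin{Theorem}\label{thm:global}
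In addition to the assumptions of Section \ref{sec:setting}, let $f\equiv0$ and $h\equiv1$, let
\[
K=\{\rho\widehat x:\ \widehat x\in\Sp,\ 0\le\rho\le r_\Sigma(\widehat x)\}
\]
with a positive $r_\Sigma\in C^{3,\alpha}(\Sp)$, and let $g+x\cdot\nabla g>0$ in $O$. Then $\Gamma^*$ is the radial graph of a $C^{3,\alpha}$ function, $\Omega^*$ is nondegenerate, and there are $c,C>0$ such that
\[
c\,\cE(\Omega)\le J(\Omega)\le C\,\cE(\Omega)\qquad\text{for every admissible }\Omega .
\]
\end{Theorem}
\begin{proof}
Let $(\bar v,E)$ be any limit given by Lemma \ref{lem:compact}. We first show that $E=\Omega^*$ up to a null set. The function $\bar v$ is subharmonic in $O$ and harmonic where it is positive. It has bounded support, so $\bar v<1$ in $O$ by the strong maximum principle. Extend $\bar v$ and $u^*$ by $1$ to $K$, and put $u_\lambda(x)=u^*(x/\lambda)\in[0,1]$. On $\lambda\Gamma^*$ the slope of $u_\lambda$ from the inside is $g(x/\lambda)/\lambda$. Since $t\mapsto tg(tx)$ is strictly increasing as long as $tx\in O$, for $x\in O\cap\lambda\Gamma^*$ we have
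\begin{equation}\label{slope}
g(x/\lambda)/\lambda>g(x)\ \text{ if }\lambda<1,\qquad g(x/\lambda)/\lambda<g(x)\ \text{ if }\lambda>1 .
\end{equation}

\emph{Step 1: $\Omega^*\subset E$.} Let $I$ be the set of $\lambda\in(0,1]$ such that $u_\lambda\le\bar v$ in $\R^n$. It is closed in $(0,1]$, and it contains all $\lambda$ with $\lambda D^*\subset K$. Let $\lambda\in I$, $\lambda<1$. Then $\bar v>0$ in $\lambda D^*$. If $\bar v(x_0)=0$ at some $x_0\in\lambda\Gamma^*$, then $x_0\in O$, and Lemma \ref{lem:compact}(2) gives
\[
u_\lambda(x)\le\bar v(x)\le\big(g(x_0)+o(1)\big)|x-x_0|\quad\text{as }x\to x_0 ,
\]
contrary to \eqref{slope}. Hence $\bar v>0$ on $\lambda\overline{D^*}$, and so also on $\lambda'\overline{D^*}$ for $\lambda'<1$ near $\lambda$. Both $\bar v$ and $u_{\lambda'}$ are then harmonic in $\lambda'D^*\setminus K$, and $u_{\lambda'}\le\bar v$ outside this set. The maximum principle gives $\lambda'\in I$. Therefore $I=(0,1]$. In particular $\bar v\ge u^*$, and $\Omega^*\subset E$ up to a null set.

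\emph{Step 2: $E\subset\Omega^*$.} The argument is a variant of the nondegeneracy estimate of \cite{AC}. Let $\widehat E$ be the support of the measure $\one_E\,dx$, and let $\lambda\ge1$ be minimal with $\widehat E\subset\lambda\overline{D^*}$. Suppose that $\lambda>1$. Then there is a point $x_0\in\widehat E\cap\lambda\Gamma^*$. Put $U_\lambda(x)=U(x/\lambda)$ on $\lambda\overline O$. Since $\lambda\Sigma\subset O$, and by \eqref{slope}, there is $\varepsilon>0$ such that
\[
\bar v<1-\varepsilon\ \text{ on }\lambda\Sigma,\qquad|\nabla U_\lambda|\le g-\varepsilon\ \text{ on }\{0\le U_\lambda\le\varepsilon\}.
\]
Let $\zeta\in C_c^\infty(\R^n)$ be nonnegative and equal to $1$ near $\lambda\overline{D^*}$. Define $\eta=\zeta\,(\bar v-U_\lambda+\varepsilon)_+$ in $\lambda O$ and $\eta=0$ in $\lambda K$. This function is Lipschitz, vanishes near $\lambda K$ and has compact support in $O$. Lemma \ref{lem:compact} gives
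\[
\int_E\nabla\bar v\cdot\nabla\eta\,dx=-\int\eta\,d\mu\le-\int g\eta\,d|\nabla\one_E| .
\]
Since $\Delta U_\lambda=0$ almost everywhere in $E\setminus\lambda K$,
\[
-\int_E\nabla U_\lambda\cdot\nabla\eta\,dx=-\int_E\dv(\eta\nabla U_\lambda)\,dx\le\int|\nabla U_\lambda|\,\eta\,d|\nabla\one_E| .
\]
By Lemma \ref{lem:compact}(3), the restriction of $|\nabla\one_E|$ to $O$ is concentrated on $\widehat E\cap\{\bar v=0\}$. At the points of this set where $\eta>0$ we have $0\le U_\lambda<\varepsilon$. Adding the two inequalities, we get
\[
\int_E|\nabla\eta|^2dx+\varepsilon\int\eta\,d|\nabla\one_E|\le0 .
\]
Thus $\eta\one_E$ has zero distributional gradient, and it vanishes almost everywhere. This is impossible, because $\eta(x_0)\ge\varepsilon$ and $x_0\in\widehat E$. Hence $\lambda=1$.

\emph{Step 3: nondegeneracy.} Step 1 applies to the constant sequence $\Omega_k=\Omega^*$ and gives $u_\lambda\le u^*$ for $\lambda\le1$. So the harmonic function $\varphi_0=-x\cdot\nabla u^*$ is nonnegative in $\overline{\Omega^*}$. On $\Gamma^*$ we have $\varphi_0=g\,x\cdot\bn$ and, by \eqref{hess},
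\begin{equation}\label{super}
\dn\varphi_0+A\varphi_0=g+x\cdot\nabla g>0 .
\end{equation}
At a zero of $\varphi_0$ on $\Gamma^*$ we would have $\dn\varphi_0\le0$, contrary to \eqref{super}. Hence $x\cdot\bn>0$ on $\Gamma^*$. Each ray from the origin therefore crosses $\Gamma^*$ exactly once, transversally, and $\Gamma^*$ is a radial graph.

Let $\varphi$ solve \eqref{jacobi}, and suppose that $t=\max_{\Gamma^*}\varphi/\varphi_0>0$. The function $t\varphi_0-\varphi$ is nonnegative in $\Omega^*$ by the maximum principle, and it vanishes at a point of $\Gamma^*$. At that point $(\dn+A)(t\varphi_0-\varphi)\le0$, again contrary to \eqref{super}. So $\varphi\le0$ on $\Gamma^*$. The same holds for $-\varphi$, and hence $\varphi=0$.

\emph{Step 4: conclusion.} The upper bound is part of Theorem \ref{thm:local}. If the lower bound fails, Lemma \ref{lem:approx} gives regular $\Omega_k$ with $J_k<\cE_k/k$, and $J_k\to0$ by \eqref{apriori}. By Lemma \ref{lem:compact} and Steps 1 and 2, $|\Omega_k\triangle\Omega^*|\to0$ along a subsequence. In view of Step 3, this contradicts Theorem \ref{thm:local}.
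\end{proof}

\section{Discussions}

We first check that the excess controls a familiar distance between domains.

\begin{Lemma}\label{lem:measure}
If $\Omega$ is admissible and $\cE(\Omega)\le M$, then $|\Omega\triangle\Omega^*|\le C_M\,\cE(\Omega)^{1/2}$.
\end{Lemma}
\begin{proof}
By Lemma \ref{lem:approx} we may assume that $\Omega$ is regular. Then $\sigma(\Gamma)\le C_M$ by \eqref{apriori} and Lemma \ref{lem:rellich}. Subtracting the divergence theorems for $|b|\nu$ in $\Omega$ and in $\Omega^*$, we get
\[
\int_{\Omega\triangle\Omega^*}\dv(b\nu)\,dx=\int_\Gamma|b|\,\nu\cdot\bn\,d\sigma\le C_M\cE^{1/2}.
\]
The function $\dv(b\nu)$ is bounded, and it is at least $1/2$ on $\{|b|\le\tau\}$ for some fixed $\tau\in(0,\tau_0]$. So it remains to estimate the part of $\Omega\triangle\Omega^*$ in $\{|b|>\tau\}$. By \eqref{isop}, $|\Omega\cap\{b>\tau\}|\lesssim\cE^{n/(n-1)}$. The function $1-\one_D$ vanishes on $K$, so the Poincar\'e inequality in the connected set $\{b<-\tau\}$ gives $|\{b<-\tau\}\setminus D|\lesssim\sigma(\Gamma\cap\{b<-\tau\})\lesssim\cE$.
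\end{proof}

Under the assumptions of Theorem \ref{thm:global}, every admissible domain with $J(\Omega)\le1$ therefore satisfies
\[
|\Omega\triangle\Omega^*|+\|\bn-\nu\|_{L^2(\Gamma)}\lesssim\|g+\dn v\|_{L^2(\Gamma)} .
\]
In particular every minimizing sequence converges to $\Omega^*$, at a rate that is linear in the residual. The rate cannot be improved, as the graphs $r=r^*+t$ and Theorem \ref{thm:graphs} below show.

Annuli illustrate the gap between the sign condition and nondegeneracy. Let $n=2$, $f\equiv0$, $h\equiv1$ and $K=\{|x|\le e^{-\ell}\}$ with $\ell>0$. Let $g$ be radial with $g(1)=1/\ell$. Then $D^*=B_1$ gives a solution, and $A=1+g'(1)/g(1)$ can be any real number. The eigenvalues of $\Lambda$ are $1/\ell$ and $m\coth(m\ell)$, $m=1,2,\dots$. So the local estimate \eqref{main} holds unless $-A$ is one of these numbers, and in that case it fails. We may also choose $g$ so that $B_2$ gives a second solution. Hence the global estimate needs an additional hypothesis, even when $A\ge0$.

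The sign condition can fail for constant data as well. Let $n=2$, let $g$ be constant, and let $f$, $h$ and $K$ be as in Theorem \ref{thm:global}, with $K$ not convex; for the existence of a solution see \cite{Te}. Choose a point on the boundary of the convex hull of $K$ at a distance $\ell>0$ from $K$. Suppose that $A=\cH\ge0$, so that $D^*$ is convex. Moving from the chosen point along an outer normal of the hull, we reach $x_0\in\Gamma^*$ with $\operatorname{dist}(x_0,K)\ge\ell$. In $B_\ell(x_0)$ the function $u^*$ is subharmonic, at most $1$, and zero on a half disc. Hence $g=|\nabla u^*(x_0)|\le C_0/\ell$ with an absolute constant $C_0$. For every $g>C_0/\ell$, then, \cite[Theorem 3.19]{GL} does not apply, whereas Theorem \ref{thm:global} does.

Table \ref{tab} compares the results. Our lower constants $c$ and the radius $\delta$ come from compactness and are not explicit. The smoothness of $\Sigma$ is used in Lemma \ref{lem:gradient}, so fixed boundaries with corners are not covered. We also make no claim about other critical points of $J$.

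\begin{table}[h]
\centering
\caption{Quadratic growth of $J=J_1$.}\label{tab}
\small
\begin{tabular}{|c|c|c|c|}
\hline
result&hypothesis&competing domains&closeness to $\Omega^*$\\
\hline
\cite{EHN,GL}&$A\ge0$&$C^{3,\alpha}$ radial graphs&in $C^{3,\alpha}$\\
\hline
Theorem \ref{thm:local}&nondegeneracy (also necessary)&Lipschitz&in measure\\
\hline
Theorem \ref{thm:global}&\begin{tabular}{c}$\Sigma$ a radial graph, $f\equiv0$, $h\equiv1$,\\ $g+x\cdot\nabla g>0$\end{tabular}&Lipschitz&none\\
\hline
\end{tabular}
\end{table}

\section{Nonlinear Ritz-Galerkin approximation}

In this section $\Sigma$ and $\Gamma^*$ are the radial graphs of positive functions $r_\Sigma,r^*\in C^{3,\alpha}(\Sp)$. For $M\ge1$ let
\[
X_M=\big\{r\in W^{1,\infty}(\Sp):\ r_\Sigma+1/M\le r\le M,\ \ |\nabla_{\mathbb S}r|\le M\big\}.
\]
Let $\Omega_r$ be the domain whose free boundary is the graph of $r$, and write $J(r)=J(\Omega_r)$. We consider two cases:
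\begin{itemize}
\item[(a)] the assumptions of Theorem \ref{thm:global} hold, and $\mathcal X=X_M$;
\item[(b)] $\Omega^*$ is nondegenerate, and $\mathcal X=\{r\in X_M:|\Omega_r\triangle\Omega^*|\le\delta\}$ with $\delta$ from Theorem \ref{thm:local}.
\end{itemize}
Note that $\delta$ does not depend on $M$. The following theorem contains \eqref{oldgrowth}.

\begin{Theorem}\label{thm:graphs}
In both cases there are $c_M,C_M>0$ such that
\[
c_M\|r-r^*\|_{H^1(\Sp)}^2\le J(r)\le C_M\|r-r^*\|_{H^1(\Sp)}^2\qquad\forall\, r\in\mathcal X .
\]
\end{Theorem}
\begin{proof}
Constants in this proof may depend on $M$. The function $|x|-r^*(x/|x|)$ is Lipschitz away from the origin and vanishes on $\Gamma^*$. So at $x=r(\widehat x)\widehat x$ the quantities $\varrho$ and $|r-r^*|$ are comparable. The normal at this point is
\[
\bn=\frac{r\widehat x-\nabla_{\mathbb S}r}{\sqrt{r^2+|\nabla_{\mathbb S}r|^2}} .
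\]
For fixed $\widehat x$ the map $(r,\nabla_{\mathbb S}r)\mapsto(r,\bn)$ is bi-Lipschitz on bounded sets on which $r$ is bounded away from zero. Also, $\nu(x)$ differs from the normal of $\Gamma^*$ at $r^*(\widehat x)\widehat x$ by $\mathcal O(|r-r^*|)$. Hence
\[
\cE_0:=\int_\Gamma\big(\varrho^2+|\bn-\nu|^2\big)d\sigma\quad\text{is comparable to}\quad\|r-r^*\|_{H^1(\Sp)}^2 .
\]
Since $\cE_0\le\cE$, the lower bound follows from Theorem \ref{thm:global} or Theorem \ref{thm:local}.

For the upper bound put $G=\nabla U+g\bn$ on $\Gamma$. By \eqref{U}, $\|G\|_{L^2(\Gamma)}^2\lesssim\cE_0$. The tangential gradient of $\psi|_\Gamma=-U|_\Gamma$ is the tangential part of $-G$, so $\|\psi\|_{H^1(\Gamma)}^2\lesssim\cE_0$. Lemma \ref{lem:volume} gives $\|\Delta\psi\|^2\lesssim\cE_0$. The domains $\Omega_r$, $r\in X_M$, are uniformly Lipschitz, so Theorem \ref{thm:lip}(1) yields $\|\dn\psi\|_{L^2(\Gamma)}^2\lesssim\cE_0$. Since $q-g=-\dn\psi-G\cdot\bn$, we conclude that $J\lesssim\cE_0$.
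\end{proof}

Thus $J(r)^{1/2}$, evaluated with exact states, bounds the $H^1$ error of any $r\in\mathcal X$ from above and below, however $r$ was computed. We also obtain quasi-optimality.

\begin{Corollary}\label{cor:cea}
In case {\rm(a)} or {\rm(b)}, let $V\subset\mathcal X$ be any nonempty set, let $\varepsilon\ge0$, and let $r_V\in V$ satisfy $J(r_V)\le\inf_VJ+\varepsilon^2$. Then
\[
\|r_V-r^*\|_{H^1(\Sp)}\le C_M'\Big(\inf_{r\in V}\|r-r^*\|_{H^1(\Sp)}+\varepsilon\Big),
\]
where $C_M'$ is independent of $V$ and $\varepsilon$.
\end{Corollary}
\begin{proof}
For every $r\in V$, Theorem \ref{thm:graphs} gives
\[
c_M\|r_V-r^*\|_{H^1}^2\le J(r_V)\le J(r)+\varepsilon^2\le C_M\|r-r^*\|_{H^1}^2+\varepsilon^2 .\qedhere
\]
\end{proof}

The corresponding estimate in \cite{EHS} and \cite[Theorem 2.8]{GL} concerns a discrete critical point in a small H\"older neighborhood of $r^*$, and for $J$ it requires trial functions of class $C^{3,\alpha}$. Corollary \ref{cor:cea} concerns minimizers over the whole trial set. That set may consist of trigonometric polynomials, splines or polygonal boundaries in $\mathcal X$, on arbitrary meshes.

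\end{document}
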